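\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\enun}{\mathit{enunciate}}

\begin{document}
\title{A short proof of termination, correctness and completeness for an action language model of abstract argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for an action language model of argumentation}
\institute{}
\maketitle

\begin{abstract}
Munro et al.\ model a dialogue over a finite argumentation framework in an action language, where labels are updated after each enunciation. Their theorems state that the updates terminate, that they end in a complete labelling and that, under a ``last enunciated last updated'' strategy, every complete labelling is the outcome of some dialogue. We give a short, self-contained proof of all three. An update is described by two monotone set operators, and postponing the update of an argument amounts to deleting the attacks on it. Any complete labelling is then reached by two rounds of simultaneous enunciations: first all the arguments, then again those it does not reject. The model allows such repetition, and we show that under the rules as published it cannot always be avoided.

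\keywords{Abstract argumentation \and Action languages \and Complete labellings.}
\end{abstract}

\section{Introduction}

In a debate, the moment at which something is said can decide the result. An abstract argumentation framework (AAF)~\cite{dung} records only which arguments attack which, and it usually admits several complete labellings. Munro, Sarmiento, Bloch, Bourgne, Pelachaud and Lesot~\cite{munro24} let the order of enunciation choose among them. They translate a finite AAF into an action description language (ADL), in which each enunciation sets off a cascade of prioritised label updates. Their Theorems~1 and~2 say that the cascade stops (\emph{termination}) at a complete labelling (\emph{correctness}). Their final result, Theorem~3, concerns a modified transformation in which enunciated arguments carry a flag and are updated last. It says that every complete labelling is the outcome of some sequence of enunciations (\emph{completeness}).

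The proof in~\cite{munro24} works with individual events. It uses a minimal counterexample to exclude contradictory labels, eight cases to identify the states where nothing is triggered, and an analysis of which events can follow which to obtain termination. These results are transferred informally to the modified transformation, and a dialogue of three rounds is then followed event by event.

In this paper we prove the three theorems from the definitions, with two simplifications. First, we describe a whole update by two monotone operators on sets of arguments. This replaces both case analyses, and it gives convergence from \emph{any} labelling of \emph{any} finite graph in a few lines. Secondly, we observe that the modified transformation runs the basic one on the graph in which flagged arguments have lost their attackers. For completeness, we choose the flags so that this graph has only one complete labelling. The cascade must reach it, so there is no need to follow the cascade.

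The proof also closes a gap. With the rules as published, flags survive from one round to the next, and the dialogue proposed in~\cite{munro24} misses its target on a cycle of length two. Ours works whether or not old flags are erased.

\section{Related work}

The only earlier proof of these theorems that we know is that of~\cite{munro24}. The ideas we reuse come from three directions.

\subsubsection{Dialogues in an action language.}
The ADL is due to Sarmiento et al.~\cite{sarmiento}. It was applied to acyclic AAFs in~\cite{munro23} and to arbitrary finite ones in~\cite{munro24}. The model and the three theorems belong to the latter paper, as does the idea of letting the rejected arguments be stated before the others. Our contribution is the proof.

\subsubsection{Repairing a labelling.}
Caminada and Pigozzi~\cite{cp} turn a labelling into a complete one by first withdrawing unjustified labels and then adding forced ones. Gabbay and Rodrigues~\cite{gr} give a numerical counterpart. The same two phases appear in the termination proof of~\cite{munro24} and in our Lemma~\ref{lem:conv}. We do not need to show that withdrawals and additions are kept apart, which is why the starting labelling can be arbitrary.

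\subsubsection{Deleting attacks.}
Making an argument accepted by removing the attacks on it is a known device in counterfactual reasoning; see Sakama~\cite{sakama} and, for sets of arguments, Liu, Shao and Liao~\cite{liu}. Here it serves to describe a priority rule.

\section{Preliminaries}

This section fixes the notation for labellings and the way an ADL is executed.

\subsection{Abstract Argumentation Framework (AAF)}

An AAF is a finite directed graph $G$, possibly with loops. Its vertices are \emph{arguments} and its edges are \emph{attacks}. For a set $X$ of arguments, let
\begin{align*}
\acc_G(X)&=\{x \mid \text{every attacker of $x$ is in $X$}\},\\
\rej_G(X)&=\{x \mid \text{some attacker of $x$ is in $X$}\}.
\end{align*}
We omit the subscript when it is clear. Both operators are monotone.

A \emph{labelling} is a pair $(\In,\Out)$ of disjoint sets of arguments; the remaining arguments are undecided. As in~\cite{cp}, it is \emph{admissible} if
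\[
\In\subseteq\acc(\Out)\quad\text{and}\quad\Out\subseteq\rej(\In),
\]
and \emph{complete} if both inclusions are equalities. Every labelling satisfies
\begin{equation}\label{eq:disj}
\acc(\Out)\cap\rej(\In)=\emptyset,
\end{equation}
since an argument in both sets would have an attacker in $\In\cap\Out$.

\begin{example}\label{ex:two}
If the only arguments are $a$ and $b$ and they attack each other, the complete labellings are $(\{a\},\{b\})$, $(\{b\},\{a\})$ and $(\emptyset,\emptyset)$.
\end{example}

\subsection{Action Description Language (ADL)}

We use the semantics of~\cite[Definitions~4--6]{munro24}. A \emph{state} gives a truth value to each of finitely many \emph{fluents}. At each step, a non-empty set of \emph{events} occurs. Their effects are applied together, and the other fluents keep their values. There are finitely many events, and each is either an \emph{action} or an \emph{exogenous event}. The latter have triggering conditions and are ordered by a strict partial order $\succ$ of priority. We call a state \emph{at rest} if it triggers no exogenous event.

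In a state that is not at rest, no action may occur. The events that occur must be triggered and pairwise incomparable, and every other triggered event must lie below one of them. They are therefore exactly the $\succ$-maximal triggered events: none of these can be left out, and every other triggered event lies below one of these. We call such a step an \emph{update}.

A \emph{sequence} $\varsigma$ is a finite set of pairs consisting of an action and a rank in $\mathbb{N}$. The actions of equal rank form a \emph{round}. In the \emph{run} of $\varsigma$, the rounds are played once each, by increasing rank, and all the actions of a round occur together as soon as the state is at rest. The time horizon is as long as the run requires. The \emph{final state} is the state at rest reached after the last round.

\section{From AAF to ADL}

This section recalls the two transformations of~\cite{munro24} for an AAF $AF=(A,\mathcal{R})$.

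\subsubsection{The basic transformation.}
Each argument $x$ has fluents $p_x$ (present), $i_x$ (in) and $o_x$ (out), and initially $\neg p_x\wedge\neg i_x\wedge o_x$ holds. The constant fluent $cA_{y,x}$ holds iff $(y,x)\in\mathcal{R}$. The action $\enun_x$ has effect $p_x\wedge i_x\wedge\neg o_x$. It has no precondition, and repeating it is explicitly permitted. The exogenous events with \emph{target} $x$ are the following.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Event & Triggering condition & Effect\\
\midrule
$\Delta^1_{y,x}$ & $p_x\wedge i_x\wedge p_y\wedge cA_{y,x}\wedge\neg o_y$ & $\neg i_x$\\[2pt]
$I^1_x$ & $p_x\wedge o_x\wedge\bigwedge_y(cA_{y,x}\rightarrow\neg i_y)$ & $\neg o_x$\\[2pt]
$\Delta^2_{y,x}$ & $p_x\wedge\neg o_x\wedge p_y\wedge cA_{y,x}\wedge i_y$ & $o_x$\\[2pt]
$I^2_x$ & $p_x\wedge\neg i_x\wedge\bigwedge_y(cA_{y,x}\rightarrow o_y)$ & $i_x$\\
\bottomrule
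\end{tabular}
\end{center}
Every $\Delta^1$ event and every $I^1$ event has priority over every $\Delta^2$ event, and $I^1_x\succ I^2_x$ for each $x$.

\subsubsection{The modified transformation.}
Each argument $x$ also has a \emph{flag} $l_x$, which is initially false and is set by $\enun_x$. Each exogenous event $e$ with target $x$ is replaced by two copies. The copy $e^f$ has the extra condition $\neg l_x$. The copy $e^l$ has the extra condition $l_x$ and the extra effect $\neg l_x$. The priorities above hold within each of the two families, and every $f$-event has priority over every $l$-event.

\subsubsection{Reading a state.}
The \emph{associated graph} $G$ of a state is the restriction of $AF$ to the present arguments. We write $\In$, $\Out$ and $K$ for the sets of present arguments $x$ that satisfy $i_x$, $o_x$ and $l_x$ respectively, with $K=\emptyset$ in the basic transformation. The \emph{associated labelling} is $(\In\setminus\Out,\Out\setminus\In)$.

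\begin{definition}[{\cite[Definition~3]{munro24}}]\label{def:arg}
A state is \emph{$\Sigma_c$-argumentative} if, for each present argument $x$:

(i) $i_x\wedge\neg o_x$ holds iff $\neg i_y\wedge o_y$ holds for every attacker $y$ of $x$ in $AF$;

(ii) $\neg i_x\wedge o_x$ holds iff $i_y\wedge\neg o_y$ holds for some present attacker $y$ of $x$.
\end{definition}

An absent argument $y$ keeps its initial values $\neg p_y\wedge\neg i_y\wedge o_y$. It can thus be ignored, both in this definition and in the triggering conditions. In particular an update depends only on $G$, $\In$, $\Out$ and $K$, and we may speak of the \emph{basic update} of any labelling of any AAF.

\section{Formal properties}

We first describe the updates, and then derive termination, correctness and completeness. All proofs are given in full in the appendix.

\begin{lemma}[One update]\label{lem:step}
In the basic transformation, a labelling $(\In,\Out)$ is at rest iff it is complete. Otherwise its update $(\In',\Out')$ is a labelling, and:

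(a) if $(\In,\Out)$ is admissible, then $\In'=\acc(\Out)$ and $\Out'=\rej(\In)$;

(b) if it is not, then $\In'\subseteq\acc(\Out)$ and $\Out'=\Out\cap\rej(\In)$.
\end{lemma}

So $\Out$ can only shrink until the labelling is admissible, and from then on both sets can only grow. This gives the next lemma.

\begin{lemma}[Convergence]\label{lem:conv}
From any labelling of any AAF, the basic updates reach a complete labelling in finitely many steps.
\end{lemma}

To treat the modified transformation, let $G_K$ be the graph obtained from $G$ by deleting every attack on a member of $K$.

\begin{lemma}[Flags]\label{lem:flag}
In the modified transformation, let $(\In,\Out)$ be a labelling with $K\subseteq\In$. The state is at rest iff the labelling is complete in $G$. Moreover:

(a) if the labelling is not complete in $G_K$, the next step is its basic update in $G_K$, and $K$ is unchanged;

(b) if it is complete in $G_K$, the next step removes $K\setminus\acc_G(\Out)$ from $\In$ and from $K$ and changes nothing else, unless this set is empty, in which case the state is at rest.

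\noindent After the update, $(\In,\Out)$ is again a labelling with $K\subseteq\In$.
\end{lemma}

The following statement contains Theorems~1 and~2 of~\cite{munro24}.

\begin{theorem}[Termination and correctness]\label{thm:tc}
In every run of either transformation of a finite AAF:

(i) each round leads to a $\Sigma_c$-argumentative state after finitely many updates;

(ii) a state is $\Sigma_c$-argumentative iff it is at rest, iff its associated labelling is a complete labelling of its associated graph.
\end{theorem}

\subsubsection{Completeness.}
We now come to Theorem~3 of~\cite{munro24}. The aim is to flag exactly the arguments that the desired labelling does not reject, because $G_K$ then has a single complete labelling. The first round serves only to make the rejected arguments present and unflagged.

\begin{theorem}[Completeness]\label{thm:comp}
Let $(\In^*,\Out^*)$ be a complete labelling of a finite AAF $(A,\mathcal{R})$. In the modified transformation, the run of
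\[
\varsigma=\{(\enun_x,0)\mid x\in A\}\cup\{(\enun_x,1)\mid x\in A\setminus\Out^*\}
\]
ends in a $\Sigma_c$-argumentative state in which all arguments are present and whose associated labelling is $(\In^*,\Out^*)$.
\end{theorem}

\subsubsection{Discussion of repeated arguments.}
The sequence used in~\cite{munro24} states the rejected arguments, then the accepted ones, then the undecided ones. Its analysis treats only the arguments of the latest round as flagged. However, the published rules remove a flag only when its argument is updated.

\medskip\noindent\emph{Example~\ref{ex:two} (continued).}
Suppose that $a$ and $b$ are enunciated once each, in either order or together. Nothing is triggered while only one is present, so the run reaches $\In=K=\{a,b\}$. Then $\Delta^{1l}_{a,b}$ and $\Delta^{1l}_{b,a}$ occur together, and the run ends in $(\emptyset,\emptyset)$. Hence no sequence without repetition, including that of~\cite{munro24}, yields $(\{a\},\{b\})$. If $a$ is now enunciated again, as in Theorem~\ref{thm:comp}, then $\Delta^{2f}_{a,b}$ occurs and the run ends in $(\{a\},\{b\})$.
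\medskip

One may prefer the variant in which each round erases the flags of the arguments it does not contain. Our proofs apply to it unchanged. In that variant the second round produces $K=A\setminus\Out^*$ by itself, so the first round can be reduced to $\Out^*$, and every argument is enunciated exactly once.

\section{Conclusion}

Termination, correctness and completeness of the model of~\cite{munro24} follow from one description of an update, applied to the associated graph and to that graph without the attacks on flagged arguments. In the modified transformation, two rounds suffice to reach any complete labelling of a finite AAF. Repetition is sometimes necessary when flags persist, and never when each round erases the older flags.

\section*{Appendix}

\begin{proof}[of Lemma~\ref{lem:step}]
In terms of sets, the table of events reads as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
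\toprule
Type & Targets of the triggered events & Effect on the target\\
\midrule
$\Delta^1$ & $\In\setminus\acc(\Out)$ & leaves $\In$\\
$I^1$ & $\Out\setminus\rej(\In)$ & leaves $\Out$\\
$\Delta^2$ & $\rej(\In)\setminus\Out$ & joins $\Out$\\
$I^2$ & $\acc(\Out)\setminus\In$ & joins $\In$\\
\bottomrule
\end{tabular}
\end{center}
All four sets are empty iff the labelling is complete, and the first two are empty iff it is admissible. In the admissible case no priority applies, so all triggered events occur, which gives~(a). Otherwise some $\Delta^1$ or $I^1$ event is triggered. All triggered events of these two types occur, being maximal, and no $\Delta^2$ event does, which gives~(b). In both cases $\In'\subseteq\acc(\Out)$ and $\Out'\subseteq\rej(\In)$, so $\In'$ and $\Out'$ are disjoint by~\eqref{eq:disj}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:conv}]
Suppose that the updates produce labellings $(\In_t,\Out_t)$ for all $t\geq0$, none of them complete.

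If $(\In_t,\Out_t)$ is admissible, Lemma~\ref{lem:step}(a) gives $\In_t\subseteq\In_{t+1}$ and $\Out_t\subseteq\Out_{t+1}$, with at least one inclusion strict. The next labelling is again admissible, since by monotonicity
\[
\In_{t+1}=\acc(\Out_t)\subseteq\acc(\Out_{t+1}),\qquad
\Out_{t+1}=\rej(\In_t)\subseteq\rej(\In_{t+1}).
\]
The labellings would thus grow for ever in a finite graph. So none is admissible.

By Lemma~\ref{lem:step}(b), the sets $\Out_t$ are then non-increasing, so $\Out_{t-1}=\Out_t=\Out_{t+1}$ for some $t\geq1$. By Lemma~\ref{lem:step}(b) again,
\[
\In_t\subseteq\acc(\Out_{t-1})=\acc(\Out_t),\qquad
\Out_t=\Out_{t+1}\subseteq\rej(\In_t).
\]
Thus $(\In_t,\Out_t)$ is admissible, a contradiction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:flag}]
A basic event is triggered iff one of its two copies is, so the first claim follows from Lemma~\ref{lem:step}.

In $G_K$, a member of $K$ is unattacked and lies in $\In\setminus\Out$, so it is the target of no triggered basic event. Every other argument has the same attackers in $G_K$ as in $G$. Hence the triggered $f$-events are exactly the copies of the basic events triggered in $G_K$. By Lemma~\ref{lem:step}, there is one iff the labelling is not complete in $G_K$. In that case all $l$-events are blocked, which gives~(a).

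Otherwise only $l$-events can be triggered. Their targets lie in $K\subseteq\In\setminus\Out$, which rules out $I^{1l}$ and $I^{2l}$. If $\Delta^{2l}_{y,x}$ is triggered, then $y\in\In$, so $y\notin\Out$, and $\Delta^{1l}_{y,x}$ is triggered and blocks it. The events that occur are therefore the triggered $\Delta^{1l}$ events. Their targets form $K\setminus\acc_G(\Out)$, which gives~(b).

Finally, a step of type (a) yields a labelling by Lemma~\ref{lem:step} and touches no member of $K$, while a step of type (b) removes the same set from $\In$ and $K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tc}]
The conditions $\In\cap\Out=\emptyset$ and $K\subseteq\In$ hold initially. Enunciations preserve them, and so do updates by Lemmas~\ref{lem:step} and~\ref{lem:flag}. The associated labelling is thus always $(\In,\Out)$, and Definition~\ref{def:arg} says precisely that $\In=\acc_G(\Out)$ and $\Out=\rej_G(\In)$. With the first claims of these two lemmas, this proves~(ii).

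For (i), it remains to exclude an infinite succession of updates. Lemma~\ref{lem:conv} does so for the basic transformation. In the modified one, updates never enlarge $K$, and those of Lemma~\ref{lem:flag}(b) shrink it. An infinite succession would therefore eventually consist of basic updates in one fixed graph $G_K$, contrary to Lemma~\ref{lem:conv}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:comp}]
The first round gives $G=(A,\mathcal{R})$, $\In=K=A$ and $\Out=\emptyset$. This labelling is complete in $G_K$, which has no attacks. By Lemma~\ref{lem:flag}(b), every argument attacked in $G$ loses its flag, in particular every member of $\Out^*=\rej_G(\In^*)$. The updates stop by Theorem~\ref{thm:tc}, and they set no flag. Just after the second round we therefore have
\[
K=A\setminus\Out^*.
\]
By Lemmas~\ref{lem:flag}(a) and~\ref{lem:conv}, the run now reaches a complete labelling of $G_K$, with $K$ unchanged. This labelling must be $(K,\Out^*)$: in $G_K$, the members of $K$ are unattacked, and each member of $\Out^*$ has an attacker in $\In^*\subseteq K$.

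By Lemma~\ref{lem:flag}(b), the members of $K\setminus\acc_G(\Out^*)=K\setminus\In^*$, if any, then leave $\In$. The result is $(\In^*,\Out^*)$. It is complete in $G$, so by Theorem~\ref{thm:tc}(ii) the state is $\Sigma_c$-argumentative and at rest, hence final. \qed
\end{proof}

\end{document}
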